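# Oracle Complexity of Deterministic Cutting Plane Methods That Use One Cut from Each of Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much multiple cuts can shorten a deterministic cutting plane method for convex feasibility problems with block structure. The $m$ variables form $\eta$ blocks of equal size. Each block is restricted to an unknown convex set, and the blocks are coupled by a known convex constraint. One oracle call returns a cut for every violated block. If the solution set lies in the unit cube and contains a ball of radius $\epsilon$, then $O(\min\{m,\,m^{5/4}\eta^{-3/4}\}\log^5(m/\epsilon))$ calls suffice. For $\epsilon\le m^{-3}$ and blocks of dimension at least a fixed positive power of $m$, every deterministic algorithm needs $\min\{m,\,m^{5/4}\eta^{-3/4}\}\,m^{-o(1)}$ calls in the worst case. In this model, therefore, multiple cuts begin to give a polynomial speedup at $\eta=m^{1/3}$. We count oracle calls only and do not bound the arithmetic work.

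**Keywords:** Convex feasibility problem, multiple cuts, decomposition, potential reduction, oracle complexity.

**AMS subject classification:** 90C25, 90C60, 68Q25.

## 1 Introduction

We seek a point of
$$\Gamma=C\cap(K_1\times\cdots\times K_\eta)\subset\mathbb R^m,\qquad m=\eta d\ge 2 .$$
The closed convex set $C\subset[0,1]^m$ describes the coupling constraints and is known. The closed convex sets $K_i\subset[0,1]^d$ are unknown. We are told that $\Gamma$ contains a ball of radius $\epsilon<1/2$.

The oracle may be called at any $y=(y_1,\dots,y_\eta)\in\mathbb R^m$. For each $i$, it either confirms that $y_i\in K_i$ or returns a vector $a_i\neq0$ with $K_i\subset\{x:a_i^Tx\le a_i^Ty_i\}$. One call thus produces up to $\eta$ cuts. An algorithm succeeds when it calls the oracle at a point of $\Gamma$. Let $\mathcal N(m,\eta,\epsilon)$ be the smallest worst-case number of calls made by a deterministic algorithm.

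Decomposition into subproblems is the usual source of multiple cuts, and their practical value is well documented [2], [3]. Some such structure is needed for a worst-case gain, since $\eta$ arbitrary cuts may all coincide.

The existing analyses of multiple cuts allow arbitrary cuts, and so show no gain. Extending Goffin, Luo and Ye [7], Ye [13] proved that the analytic center method with up to $\eta\le m$ cuts per call stops after $O^*(\eta^2m^2/\epsilon^2)$ cuts, where $O^*$ hides logarithmic factors. Luo [9] removed a factor $\eta$ for a weighted method, and Goffin and Vial [8] bounded the work of each recentering. By comparison, Vaidya's method [12] needs $O(m\log(m/\epsilon))$ calls with a single cut per call.

For block-structured minimization, Dong et al. [6] showed that $O(m\log(m/\epsilon))$ queries to individual blocks suffice, and that this is nearly optimal. They also discuss interior-point methods, which take $O^*(\sqrt m)$ iterations but must estimate a barrier for each block by sampling. This suggests a gain for very small blocks. It leaves open how the number of calls depends on $\eta$ in general.

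We answer this question for deterministic algorithms. For all $m$, $\eta$ and $\epsilon$, we prove
$$\mathcal N(m,\eta,\epsilon)=O\!\left(\min\Big\{m,\ \frac{m^{5/4}}{\eta^{3/4}}\Big\}\log^5\frac m\epsilon\right). \tag{1.1}$$
Conversely, fix $\alpha\in(0,1)$. For $d\ge m^\alpha$, $\epsilon\le m^{-3}$ and sufficiently large $m$, we prove
$$\mathcal N(m,\eta,\epsilon)\ge m^{-\alpha}\min\Big\{m,\ \frac{m^{5/4}}{\eta^{3/4}}\Big\}. \tag{1.2}$$
If $\eta\le m^{1/3}/\log m$, the lower bound improves to $m/20$. In that range, all the additional cuts together save at most a factor $O(\log(m/\epsilon))$ over Vaidya's method.

Our algorithm replaces the analytic center by a Steiner point, and the logarithmic potential by a Gaussian width. The fact that width pays for the movement of a Steiner point comes from convex body chasing [5]; similar smoothed support functions occur in online learning [1]. We combine this fact with a growing metric, controlled by a determinant argument in the spirit of [7] and [13].

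The lower bound uses a resisting oracle with orthogonal directions, as in [10]. Its hidden constraints are concealed by a ball, which plays a role like that of the wall in [4]. The coupling constraint is built from Reed–Solomon codes arranged on a tree, and is related to tree codes [11].

Section 2 proves a potential inequality for multiple cuts and states the algorithm. Section 3 bounds the number of cuts retained and their total depth. Section 4 derives (1.1), and Section 5 proves (1.2).

## 2 Width-Potential Reduction

Write $h_P(c)=\max_{x\in P}c^Tx$ and $\|x\|_M=(x^TMx)^{1/2}$. Let $\Lambda$ be the least positive integer such that
$$e^{\Lambda/100}\ge 100\,m\Lambda^2/\epsilon. \tag{2.1}$$
Then $\Lambda\ge1000$ and $\Lambda=O(\log(m/\epsilon))$.

For a polytope $P\subset\mathbb R^d$, a positive definite matrix $M$ and a price vector $\theta$, let $\omega\sim N(0,M)$ and define
$$H(P,M,\theta)=\mathbb E\,h_P(\omega-\theta),\qquad z(P,M,\theta)=\mathbb E\,\nabla h_P(\omega-\theta).$$
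The point $z$ is the average maximizer of a random linear function on $P$, so it belongs to $P$. The function $H$ is convex and differentiable in $\theta$, with gradient $-z$.

The following theorem shows that a cut pays both for its own depth and for an enlargement of $M$.

**Theorem 2.1** *Let $\|a\|_{M^{-1}}=1$ and $|a^Tx-b|\le e^\Lambda$ on $P$. Suppose that $P^+=\{x\in P:a^Tx\le b\}$ is nonempty, and put $M^+=M+aa^T/(2\Lambda^2)$. Then, with $z=z(P,M,\theta)$,*
$$H(P^+,M^+,\theta)\le H(P,M,\theta)+\frac{1-(a^Tz-b)}{2\Lambda}.$$

*Proof.* Write $\omega=\omega'+Xa$, where $X\sim N(0,1)$ and $\omega'\sim N(0,M-aa^T)$ are independent. With $\kappa=(1+1/(2\Lambda^2))^{1/2}$, the vector $\omega'+\kappa Xa$ has covariance $M^+$. For fixed $\omega'$, put
$$\phi(t)=h_P(\omega'-\theta+ta)-bt,$$
and define $\phi^+$ in the same way from $P^+$. The two potentials are $\mathbb E\phi(X)$ and $\mathbb E\phi^+(\kappa X)$.

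The function $\phi$ is convex. Its derivative $s$, defined almost everywhere, satisfies
$$|s|\le e^\Lambda,\qquad \mathbb E\,s(X)=a^Tz-b.$$
Let $s_+$ and $s_-$ be its positive and negative parts. Since $\phi^+$ is nonincreasing and $\phi^+\le\phi$,
$$\phi^+(t)\le\psi(t):=\inf_{t'\le t}\phi(t').$$
Here $\psi$ is convex, $\psi'=-s_-$, and $\phi(t)-\psi(t)=\int_{-\infty}^ts_+$.

By the Mills ratio bound, $\Pr(X>t)$ is at least the standard normal density at $t$ divided by $1+\max\{t,0\}$. Hence
$$\mathbb E\phi(X)-\mathbb E\psi(X)=\mathbb E\int s_+(t)\Pr(X>t)\,dt\ge\frac{\mathbb E s_+(X)-e^{\Lambda-\Lambda^2/2}}{2\Lambda}. \tag{2.2}$$
Convexity gives $\psi(\kappa X)-\psi(X)\le(\kappa-1)|X|\,s_-(\kappa X)$. We have $\kappa-1\le1/(4\Lambda^2)$, and on $[-\Lambda,\Lambda]$ the density of $\kappa X$ is at most twice that of $X$. Outside this interval we use $\mathbb E[|X|;\,|X|>\Lambda/2]\le e^{-\Lambda^2/8}$. Thus
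$$\mathbb E\psi(\kappa X)-\mathbb E\psi(X)\le\frac{2\Lambda\,\mathbb E s_-(X)+e^{\Lambda-\Lambda^2/8}}{4\Lambda^2}. \tag{2.3}$$
Subtract (2.2) from (2.3). The two exponential terms contribute at most $1/(2\Lambda)$, and the other terms give $-\mathbb E s(X)/(2\Lambda)$. $\square$

We now couple the blocks. Let $C'$ be the set of centers of balls of radius $\epsilon$ contained in $C$. This set is compact and convex. It contains the center $y^*$ of the ball in $\Gamma$. Given polytopes $K_i\subset P_i\subset[0,1]^d$ and matrices $M_i\succeq I$, define the *width potential*
$$W=\min_{\theta\in\mathbb R^m}\Big\{\sum_{i=1}^\eta H(P_i,M_i,\theta_i)+h_{C'}(\theta)\Big\}. \tag{2.4}$$
For a minimizer $\theta$, the point $z$ with blocks $z_i=z(P_i,M_i,\theta_i)$ is called a *center*.

**Lemma 2.1** *The minimum in (2.4) is attained, every center belongs to $C'$, and $W\ge(\epsilon/2)\lambda_{\max}(M_i)^{1/2}$ for every $i$.*

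*Proof.* We have $h_{P_i}(c)\ge c^Ty_i^*+\epsilon\|c\|$ and $h_{C'}(\theta)\ge\theta^Ty^*$. The expression in braces is therefore at least
$$\epsilon\sum_i\mathbb E\|\omega_i-\theta_i\|.$$
This tends to infinity with $\|\theta\|$, so the minimum is attained. Projection on a leading eigenvector gives $\mathbb E\|\omega_i-\theta_i\|\ge(2\lambda_{\max}(M_i)/\pi)^{1/2}$. Finally, the optimality condition is $z\in\partial h_{C'}(\theta)\subset C'$. $\square$

A *test vector* for block $i$ is a vector $f_i$ with $\|f_i\|_{M_i}=1$. Its *test points* are $z_i\pm f_i$, and they lie within distance one of $[0,1]^d$. We call a cut $a^Tx\le b$, obtained for a test point $q$, *admissible* if

- it is valid for $K_i$, and $\|a\|_{M_i^{-1}}=1$;
- its hyperplane contains a point within distance one of $[0,1]^d$;
- its *depth* $\delta=a^Tq-b$ is nonnegative.

To *add* the cut means to replace $P_i$ and $M_i$ by $P_i^+$ and $M_i^+$, as in Theorem 2.1.

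**Corollary 2.1** *Suppose that $I\preceq M_i\preceq e^{\Lambda/50}I$ for all $i$. Add one admissible cut, of depth $\delta_i$, to each block $i$ in a set $\mathcal I$. The new potential satisfies*
$$W^+\le W+\sum_{i\in\mathcal I}\frac{2-\delta_i}{2\Lambda}.$$

*Proof.* Each normal has $\|a\|\le e^{\Lambda/100}$. Thus $|a^Tx-b|\le(\sqrt d+1)\|a\|\le e^\Lambda$ on $P_i$. Since $|a^Tf_i|\le1$, we also have $a^Tz_i-b\ge\delta_i-1$. Evaluate the new expression (2.4) at the old minimizer and apply Theorem 2.1 to each block. $\square$

The algorithm uses the parameters
$$D=d\Lambda^3,\qquad r=\frac1{80\sqrt d},\qquad \sigma=\frac{\sqrt m}{d^{3/4}},\qquad T=\lceil D(1+\sigma/r)\rceil.$$
It also uses a fixed $e^{-\Lambda}$-net $\mathcal G$ of the unit sphere in $\mathbb R^d$, with $|\mathcal G|\le e^{2d\Lambda}$. Each block keeps its own weights on $\mathcal G$. A test vector $f_i$ *hits* $g\in\mathcal G$ if
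$$|g^Tf_i|\ge\frac{\|g\|_{M_i^{-1}}}{2\sqrt d}.$$

The iterations are grouped into phases $0,1,\dots,\Lambda$. Phase 0 finds an *anchor* $x$ in the product of the $K_i$. Each later phase moves the anchor halfway to a point of $C'$.

**The width center cutting plane algorithm:**

- **Step 0:** Let $P_i=[0,1]^d$ and $M_i=I$. Set all weights to one and begin phase 0.

- **Step 1:** Compute a center $z$. For each block, choose a test vector $f_i$ that hits at least $1/6$ of that block's total weight.

- **Step 2:** Query both test points of every block. If all are feasible, stop with $z$. Otherwise obtain a cut for each infeasible test point $q$ as follows.

  In phase 0, take the cut returned at $q$. In later phases, perform $\Lambda$ bisection steps on the segment from $x_i$ to $q$, and take the cut through the infeasible endpoint of the final interval.

  Normalize the cuts. In each block that has a cut, add one of largest depth.

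- **Step 3:** In phase 0, the iteration *counts* for each block that received no cut. In later phases, it counts for all blocks if every added cut has depth at most $\sigma$, and otherwise it counts for none. In each block for which it counts, halve the weights of the directions hit.

- **Step 4:** Phase 0 ends after $2D$ iterations, and each later phase ends after $T$ counted iterations.

  At the end of a phase, let $\bar z_i$ be the average of $z_i$ over the iterations of that phase that counted for block $i$. Set $x:=\bar z$ after phase 0, and $x:=(x+\bar z)/2$ after a later phase. Reset the weights to one.

  If phase $\Lambda$ has ended, stop with $x$. Otherwise return to Step 1.

The choice in Step 1 is always possible. Let $\chi$ be a uniformly random sign vector and $f_i=M_i^{-1/2}\chi/\sqrt d$. The bound $\mathbb E(c^T\chi)^4\le3\|c\|^4$ and the Paley–Zygmund inequality show that each $g$ is hit with probability at least $3/16$. Hence some sign vector hits at least $1/6$ of the weight.

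All blocks perform their queries simultaneously, so an iteration uses at most $2(\Lambda+1)$ oracle calls.

## 3 Bound on the total number of cuts

The next theorem bounds the number of cuts separately for every block, whatever the coupling constraint may be.

**Theorem 3.1** *As long as all added cuts are admissible, the following statements hold.*

*(i) $I\preceq M_i\preceq e^{\Lambda/50}I$ for every $i$.*

*(ii) Fewer than $D$ cuts have been added to each block.*

*(iii) The depths of all added cuts sum to at most $4m\Lambda^3$.*

*Proof.* Taking $\theta=0$ in (2.4) shows that initially $W\le m$. We prove (ii) by induction, together with
$$W\le m+\sum_{\text{added cuts}}\frac{2-\delta}{2\Lambda}. \tag{3.1}$$
Suppose that both hold. Then $W\le m+\eta D/\Lambda\le2m\Lambda^2$. Lemma 2.1 and (2.1) give
$$\lambda_{\max}(M_i)^{1/2}\le4m\Lambda^2/\epsilon\le e^{\Lambda/100},$$
which proves (i) at this time.

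Every cut in block $i$ multiplies $\det M_i$ by $1+1/(2\Lambda^2)$. If that block has received $D_i$ cuts, then
$$\frac{D_i}{4\Lambda^2}\le\log\det M_i\le\frac{d\Lambda}{50}.$$
Thus $D_i<D/10$, and (ii) survives the next iteration. So does (3.1), by Corollary 2.1. This completes the induction.

Finally, $W\ge0$ and (3.1) imply $\sum\delta\le2\Lambda m+2\eta D\le4m\Lambda^3$. $\square$

## 4 Bound on the total number of oracle calls

We first show that the test vectors of one phase span a large body.

**Lemma 4.1** *Suppose that all cuts added by the end of a phase are admissible. Let $f^1,\dots,f^n$ be the test vectors of block $i$ in its counted iterations of that phase. Then, with $M_i$ taken at the end of the phase,*
$$\{v:\|v\|_{M_i}\le2r\}\subset\frac1n\sum_{j=1}^n[-f^j,f^j].$$

*Proof.* We have $n\ge D$. In phase 0 this follows from Theorem 3.1(ii), and in later phases it follows from $T\ge D$.

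Every counted iteration multiplies the total weight by at most $11/12$. If $g\in\mathcal G$ was hit $n_g$ times, then $2^{-n_g}\le e^{2d\Lambda-n/12}$, so $n_g\ge n/10$. Since $M_i$ only increases,
$$\frac1n\sum_j|g^Tf^j|\ge\frac{\|g\|_{M_i^{-1}}}{20\sqrt d}=4r\|g\|_{M_i^{-1}}.$$
Both sides are 1-Lipschitz in $g$. For an arbitrary unit vector $g$, the inequality therefore holds with an error of at most $2e^{-\Lambda}$. By Theorem 3.1(i) and (2.1), this error is at most $2r\|g\|_{M_i^{-1}}$. The support function of the right-hand body thus dominates that of the left-hand body. $\square$

Call the anchor *valid* if
$$x_i+\{v:\|v\|_{M_i}\le r\}\subset K_i\qquad\text{for all }i.$$
Adding cuts preserves validity. For a valid anchor, define the convex gauge
$$G_i(q)=\inf\{t>0:\ x_i+(q-x_i)/t\in K_i\}.$$

**Lemma 4.2** *Suppose that the anchor is valid and that all earlier cuts are admissible. Then the cut obtained by bisection for an infeasible test point $q$ is admissible, and its depth satisfies $G_i(q)\le2+\delta/r$.*

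*Proof.* Let $x_i+t_0(q-x_i)$ and $x_i+t_1(q-x_i)$ be the final feasible and infeasible endpoints. Thus $t_1-t_0=2^{-\Lambda}$. Both endpoints lie within distance one of the cube.

Validity gives $b-a^Tx_i\ge r$, and therefore
$$\delta=(1/t_1-1)(b-a^Tx_i)\ge r(1/t_1-1)\ge0.$$
It also gives $t_1\ge r/\|q-x_i\|_{M_i}\ge e^{-3\Lambda/100}$, by Theorem 3.1(i) and (2.1). Hence $t_0>0$ and $1/t_0-1/t_1\le1$. The claim follows from $G_i(q)\le1/t_0$. $\square$

**Lemma 4.3** *All added cuts are admissible, and the anchor is valid after every phase.*

*Proof.* The cuts of phase 0 are admissible, with depth zero. In each counted iteration of that phase, the segment between the two test points lies in $K_i$. Averaging these segments and applying Lemma 4.1 shows that the first anchor is valid.

Now suppose that a later phase starts with a valid anchor $x$. Its cuts are admissible by Lemma 4.2. Fix a block $i$.

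In a counted iteration without a cut in this block, both test points have gauge at most one. There are fewer than $D$ other counted iterations. In those, both test points have gauge at most $2+\sigma/r$, because the deeper cut was added and its depth is at most $\sigma$.

By Lemma 4.1 and convexity, every $v$ with $\|v\|_{M_i}\le2r$ at the end of the phase satisfies
$$G_i(\bar z_i+v)\le1+\frac{D(1+\sigma/r)}{T}\le2.$$
Thus $(x_i+\bar z_i)/2+v/2\in K_i$, and the new anchor is valid. $\square$

**Theorem 4.1** *The algorithm finds a point of $\Gamma$ after*
$$O\big(\min\{m,\ m^{5/4}\eta^{-3/4}\}\log^5(m/\epsilon)\big)$$
*oracle calls. It retains $O(m\log^3(m/\epsilon))$ cuts in total.*

*Proof.* If it stops in Step 2, each $z_i$ is the midpoint of two points of $K_i$, and $z\in C'$. Hence $z\in\Gamma$.

Otherwise the final anchor lies in the product of the $K_i$, by Lemma 4.3. It has the form $2^{-\Lambda}x^0+(1-2^{-\Lambda})\hat z$, where $x^0$ is the first anchor and $\hat z\in C'$. Its distance from $\hat z$ is at most $2^{-\Lambda}\sqrt m\le\epsilon$, so it also lies in $C$.

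By Theorem 3.1(iii), at most $4m\Lambda^3/\sigma$ iterations after phase 0 fail to count. The number of iterations is therefore at most
$$2D+\Lambda T+\frac{4m\Lambda^3}{\sigma}=O\Big(\Lambda^4\Big(d+d^{3/2}\sigma+\frac m\sigma\Big)\Big)=O(\Lambda^4\sqrt m\,d^{3/4}).$$
Every iteration except possibly the last adds a cut. By Theorem 3.1(ii), there are at most $\eta D=m\Lambda^3$ cuts, and hence also at most $m\Lambda^3+1$ iterations.

Multiply by $2(\Lambda+1)$, add one call at the output, and substitute $d=m/\eta$. $\square$

## 5 Lower bound on the number of oracle calls

We construct an instance in which $n$ blocks must be treated one after another, each at a cost of order $d$ calls. Each of these blocks reveals which block comes next and where to query it. The difficulty is to make $n$ large while keeping the problem convex and its solution set well conditioned.

We begin with a family of nearly orthogonal vectors.

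**Lemma 5.1** *Let $N\ge2$, $\ell\ge1$ and $\gamma_0=(8\log(2N)/\ell)^{1/2}$. There are unit vectors $c_1,\dots,c_N\in\mathbb R^\ell$ such that*

*(i) $|c_i^Tc_j|\le\gamma_0$ for $i\ne j$;*

*(ii) for every $g$, fewer than $\ell$ indices satisfy $|c_i^Tg|>\gamma_0\|g\|$.*

*Proof.* Choose all coordinates independently and uniformly from $\{\pm\ell^{-1/2}\}$. By Hoeffding's inequality, (i) fails with probability at most $N^2(2N)^{-4}<1/2$.

If (ii) fails, some signed sum $S$ of $\ell$ of the vectors has $\|S\|>\ell\gamma_0$. For a fixed sum, the coordinates are independent normalized sums of random signs, so $\mathbb E\exp(\|S\|^2/4)\le2^{\ell/2}$. There are at most $(2N)^\ell$ sums. Thus (ii) fails with probability at most $(2N)^{\ell}2^{\ell/2}(2N)^{-2\ell}<1/2$. $\square$

A *routing scheme* of length $n$ consists of

- a finite alphabet $\mathcal A$, a finite set of states $\mathcal S$, and an initial state $s_0$;
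- maps $\tau_t:\mathcal S\times\mathcal A\to\mathcal S$ for $0\le t<n$, each injective in its second argument;
- block indices $i(t,s)\in\{1,\dots,\eta\}$ for $0\le t<n$ and $s\in\mathcal S$, with different times using different blocks.

A *route* is a word $p=(p_0,\dots,p_{n-1})\in\mathcal A^n$, with states $s_{t+1}=\tau_t(s_t,p_t)$. Two routes *fork* at time $t$ if $s_t=s'_t$ and $p_t\ne p'_t$. They *collide* at time $t$ if $s_t\ne s'_t$ and $i(t,s_t)=i(t,s'_t)$. Distinct routes fork at least once.

The scheme has *congestion* $Q\ge1$ if any two routes have at most $Q$ times as many collisions as forks.

**Lemma 5.2** *Let $B\ge2$ be a power of two. Let $\nu\ge1$ and $0\le L'\le L$ be integers with $B^{L+L'}\le\eta$, and put $k=\nu(L+1)$. There is a routing scheme with*
$$n=B^L,\qquad|\mathcal A|=B^\nu,\qquad|\mathcal S|=B^k,\qquad Q=(L+1)k^LB^{L-L'+1}.$$

*Proof.* Take $\mathcal A=\mathbb F_B^\nu$ and $\mathcal S=\mathcal A^{L+1}$, and set $p_{-1}=0$. For $0\le j\le L$, put $t_j=B^j\lfloor t/B^j\rfloor$. Define
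$$s_t=(p_{t_0-1},\dots,p_{t_L-1}).$$
Component $j$ of $s_{t+1}$ is $p_t$ if $B^j$ divides $t+1$, and is otherwise unchanged. This defines transition maps that are injective in $p_t$.

The intervals $[t_j,t_j+B^j)$ are the nodes of level $j$ of a $B$-ary tree. Give such a node the *record* $(p_{t_j-1},\dots,p_{t_L-1})$, and read its entries as the coefficients of a polynomial of degree less than $k$ over $\mathbb F_B$. Index the children of each node by $\mathbb F_B$.

A node of level $j>L-L'$ labels each child with the value of its polynomial at that child's index. The block $i(t,s_t)$ is specified by $t$ and the $L'$ labels on the path to leaf $t$. This uses at most $B^{L+L'}$ blocks.

Compare two routes, and call a node *split* if their records there differ. The root is not split, and all descendants of a split node are split. Every collision therefore occurs under a maximal split node.

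A split node that assigns labels gives equal labels to fewer than $k$ children, since its two polynomials are distinct. At the other levels, a node has $B$ children. Hence there are at most $k^LB^{L-L'}$ collisions under each maximal split node.

The parent of a maximal split node is not split. The first leaf of that parent is not split either, because its record is determined by the parent's record. Let $t+1$ be the first split leaf under this parent. Then $s_t=s'_t$ and $s_{t+1}\ne s'_{t+1}$, so the routes fork at $t$, which lies under the same parent.

Each fork has $L$ ancestors, each with $B$ children. The number of maximal split nodes is thus at most $LB$ times the number of forks. $\square$

The next lemma is the main step of the lower bound.

**Lemma 5.3** *There is an absolute constant $c$ with the following property. Suppose that a routing scheme has length $n$, congestion $Q$ and $|\mathcal A|\ge m^2$. Put $N=|\mathcal S||\mathcal A|$, and suppose that $cQ\log N\le\sqrt d$. Then $\mathcal N(m,\eta,\epsilon)\ge nd/20$ for every $\epsilon\le m^{-3}$.*

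*Proof.* We work in $[-m,m]^m$ and rescale at the end. Put $\ell=\lfloor(d-1)/3\rfloor$ and $J=\lfloor\ell/4\rfloor$. With $\gamma_0$ as in Lemma 5.1, let
$$\rho=2\sqrt{\log m},\qquad\gamma_1=(1+\rho)\gamma_0,\qquad\gamma=3\gamma_1,\qquad\zeta=\frac1{40m}.$$
Since $N\ge m^2$, we have $\gamma=O(\log N/\sqrt d)$. For sufficiently large $c$, the hypothesis therefore implies
$$\gamma Q\le1/8,\qquad d\ge320^2,\qquad J\ge d/20.$$
Note also that $n\le\eta$, so $nJ\le m/12$.

Write a block vector as $(\mu,u,v,w)\in\mathbb R\times(\mathbb R^\ell)^3$. Any remaining coordinates are restricted only by the box. Use Lemma 5.1 to assign distinct vectors $U(s)$ to the states, and distinct vectors $V(s,a)$ to the pairs in $\mathcal S\times\mathcal A$.

*The coupling constraint.* For a route $p$, let $Y(p)$ have coordinates
$$(\mu,u,v)=(1,U(s_t),V(s_t,p_t))$$
in block $i(t,s_t)$, for each $t$, and $(\mu,u,v)=0$ in all other blocks. A point of the box belongs to $C$ if there is a convex combination of the $Y(p)$ that is within distance $2\zeta$ of its $(\mu,u,v)$-coordinates in every block. This set is closed and convex, and it is fixed before the algorithm starts.

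*The oracle.* Fix a deterministic algorithm. Each block starts with the set
$$K^0=\{(\mu,u,v,w):\|u\|\le\mu,\ \|v\|\le\mu\}\cap[-m,m]^d$$
and an empty list of inequalities. Initially all blocks are *waiting*.

Divide the first $nJ$ calls into $n$ turns of $J$ calls. We build a route $p^*$, with states $s_t$, as the turns proceed. During turn $t$, block $i(t,s_t)$ is *active*, and afterwards it is *closed*.

A block query outside $K^0$ receives a cut from a fixed separation oracle for $K^0$. Otherwise, if it violates a listed inequality, it receives the earliest such inequality. The remaining queries are answered as follows.

1. A waiting block accepts if $\|w\|\le\rho\mu$. Otherwise, with $g$ the unit vector along the queried $w$, it lists and returns
$$g^Tw\le\rho\mu. \tag{5.1}$$

2. The active block accepts if $U(s_t)^Tu\le\gamma_1\mu$. Otherwise it draws a unit vector $\xi$, and lists and returns
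$$U(s_t)^Tu-\xi^Tw\le\gamma_1\mu. \tag{5.2}$$
The vector $\xi$ is uniform among unit vectors orthogonal to the earlier vectors $\xi$ of this turn and to the $w$-parts of all queries to this block during this turn, including the present one. In particular, the present query violates (5.2).

3. A closed block accepts.

At the end of turn $t$, choose $p_t^*$ so that every block query made so far satisfies
$$|V(s_t,p_t^*)^Tv|\le\gamma_0\|v\|,\qquad|U(s_{t+1})^Tu|\le\gamma_0\|u\|. \tag{5.3}$$
There are at most $\eta m/12$ block queries. By Lemma 5.1(ii) and injectivity, each excludes fewer than $2\ell$ letters. Since $|\mathcal A|\ge m^2$, a suitable letter exists. The active block then lists
$$(1+\gamma)U(s_t)^Tu-V(s_t,p_t^*)^Tv\le\gamma\mu \tag{5.4}$$
and closes. After the last turn, let $K_i$ be the intersection of $K^0$ with the list of block $i$.

*The random choices.* Each $\xi$ is uniform on the sphere of a subspace of dimension at least $\ell-2J\ge\ell/2$. Conditionally on the past, therefore,
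$$\mathbb E\exp(\lambda g^T\xi)\le\exp(\lambda^2\|g\|^2/\ell)\qquad\text{for every }g\text{ and }\lambda.$$
For a query made while the block was waiting, it follows that $\xi^Tw<-\gamma_0\|w\|$ has probability at most $\exp(-\gamma_0^2\ell/4)\le m^{-4}$.

Let $w_t^*$ be the sum of the at most $J$ vectors $\xi$ drawn in turn $t$. For a normal $g$ from an inequality (5.1) of that block, successive conditioning gives $\mathbb E\exp(\lambda g^Tw_t^*)\le e^{\lambda^2/4}$. Thus $g^Tw_t^*>\rho$ has probability at most $e^{-\rho^2}=m^{-4}$.

There are at most $m^2$ events of each kind. Fix an outcome in which none occurs.

*The answers are consistent.* We check that accepted points satisfy all inequalities listed later.

A point accepted by a waiting block has $\|w\|\le\rho\mu$, so it satisfies every inequality (5.1). If that block later becomes active in turn $t$, then (5.3) gives $U(s_t)^Tu\le\gamma_0\mu$. Our choice of outcome gives $-\xi^Tw\le\gamma_0\rho\mu$. Together these prove (5.2).

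A point accepted during the active turn satisfies later inequalities (5.2) by orthogonality.

Finally, every point accepted by block $i(t,s_t)$ before it closes satisfies
$$U(s_t)^Tu\le\gamma_1\mu. \tag{5.5}$$
By (5.3), the left side of (5.4) is then at most $((1+\gamma)\gamma_1+\gamma_0)\mu\le\gamma\mu$.

Thus our answers are those of a fixed oracle for the final sets $K_i$: it tests $K^0$ first and then returns the earliest violated inequality.

*The solution set contains a ball.* Extend $Y(p^*)$ by taking $w=w_t^*$ in block $i(t,s_t)$, with all other unspecified coordinates zero. This point satisfies (5.1) by our choice of outcome. It satisfies (5.2) because $\xi^Tw_t^*=1$, and it satisfies (5.4) with equality.

Apart from the box, all constraints defining the $K_i$ can be written as $a^T(u,v,w)\le b\mu$, with $\|a\|\le2$ and $b\ge1/\sqrt d$. Increase $\mu$ by $\zeta$ in every block. Each such constraint now has slack at least $b\zeta$, so it holds on the ball of radius $\zeta/(4\sqrt d)$ about the new point.

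This ball also lies in the box and in $C$. After rescaling to the unit cube, its radius is
$$\frac1{320m^2\sqrt d}\ge m^{-3}.$$

*No query is a solution.* Let $\Phi$ be the sum of the slacks of the $n$ inequalities (5.4). This is a linear function of the $(\mu,u,v)$-coordinates, and $\Phi(Y(p^*))=0$.

For another route $p$, consider the contribution of time $t$. By Lemma 5.1(i), a fork with $p^*$ contributes at most $-1+\gamma_0$. A collision contributes at most $\gamma+(2+\gamma)\gamma_0\le2\gamma$. At any other time, the route either agrees with $p^*$ in this block or does not visit it, and the contribution is zero. There is at least one fork, so
$$\Phi(Y(p))\le-(1-\gamma_0-2\gamma Q)\le-\tfrac12.$$

Now let $y\in\Gamma$, and let $\hat y$ be a convex combination that witnesses $y\in C$. We have $\Phi(y)\ge0$, and each summand of $\Phi$ is 2-Lipschitz. Hence $\Phi(\hat y)\ge-4n\zeta\ge-1/10$. The weight of $Y(p^*)$ in $\hat y$ is therefore at least $4/5$.

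In the last active block, it follows that $y$ satisfies
$$U(s_{n-1})^Tu\ge\tfrac45-\gamma_0-2\zeta\ge\tfrac12,\qquad\mu\le1+2\zeta.$$
This is incompatible with (5.5). None of the first $nJ$ queries belongs to $\Gamma$, and $nJ\ge nd/20$. $\square$

**Theorem 5.1** *Let $\epsilon\le m^{-3}$.*

*(i) If $m$ is sufficiently large and $\eta\le m^{1/3}/\log m$, then $\mathcal N(m,\eta,\epsilon)\ge m/20$.*

*(ii) For every $\alpha\in(0,1)$ there is an $m_0(\alpha)$ such that, if $m\ge m_0(\alpha)$ and $d\ge m^\alpha$, then*
$$\mathcal N(m,\eta,\epsilon)\ge m^{-\alpha}\min\{m,\ m^{5/4}\eta^{-3/4}\}.$$

*Proof.* For (i), take $\mathcal S=\mathcal A$ of size $m^2$, with $\tau_t(s,a)=a$, $i(t,s)=t+1$ and $n=\eta$. This scheme has congestion $\eta$. The condition of Lemma 5.3 becomes $16c^2\eta^3\log^2m\le m$, which holds for large $m$.

For (ii), let $B$ be the largest power of two not exceeding $m^{\alpha/10}$. Put
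$$\nu=\lceil2\log_Bm\rceil,\qquad A=\lfloor\log_B\eta\rfloor,\qquad F=\lfloor\log_B\sqrt d\rfloor-2\ge3,$$
$$L=\min\{A,\lfloor(A+F)/2\rfloor\},\qquad L'=\max\{0,L-F\}.$$
Then $L+L'\le A$ and $L-L'\le F$. Apply Lemma 5.2.

The numbers $\nu$, $L$ and $k$ are bounded in terms of $\alpha$. Consequently $Q=O_\alpha(\sqrt d/B)$ and $\log N=O_\alpha(\log m)$, so Lemma 5.3 applies for large $m$. Moreover,
$$n=B^L\ge B^{-3}\min\{\eta,\ \eta^{1/2}d^{1/4}\}.$$
Multiply by $d/20$, and use $\eta^{1/2}d^{5/4}=m^{5/4}\eta^{-3/4}$ and $20B^3\le m^\alpha$. $\square$

Theorems 4.1 and 5.1 together give the exact exponent.

**Corollary 5.1** *Fix $0\le\beta<1$. Let $m\to\infty$ with $\eta=m^{\beta+o(1)}$, $\epsilon\le m^{-3}$ and $\log(1/\epsilon)=m^{o(1)}$. Then*
$$\mathcal N(m,\eta,\epsilon)=\begin{cases}m^{1+o(1)},&0\le\beta\le1/3,\\ m^{(5-3\beta)/4+o(1)},&1/3\le\beta<1.\end{cases}$$

$\square$

Two questions remain. Our algorithm uses exact Gaussian integrals and an exponentially large net, and we have not shown that its number of calls can be achieved with polynomial arithmetic work. Also, the instance in Lemma 5.3 is built in response to the queries, so the lower bound does not apply to randomized algorithms.
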